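# Binary Spreading Codes in Large Multipath CDMA Systems: Sum Capacity and a Sharp $\pi^2/8$ Bound on the Power Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines the cost of restricting jointly optimized spreading codes to be binary in a large synchronous code-division multiple-access (CDMA) system. The channels are known, their gains and delay spread are bounded, and the spreading gain tends to infinity at bounded load. We show that binary codes can reproduce the performance of any real-valued code set whose power spectra lie below spectra of stationary $\pm1$ processes. This holds for the Gaussian-input sum capacity and, apart from a vanishing fraction of users, for the signal-to-interference-plus-noise ratios (SINRs) of linear minimum mean-square error (MMSE) receivers. Consequently, binary codes match any real-valued codes when given $\pi^2/8$ times the power (about 0.91 dB), and no smaller factor works for all channels. For finitely many user classes with real single-antenna channels, we obtain an exact variational formula for the optimal sum capacity, with binary as well as real-valued codes. The results are asymptotic, and the codes constructed are very long.**

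***Index Terms*—Binary sequences, Hadamard matrices, linear MMSE multiuser detector, multipath channels, spreading code optimization, sum capacity.**

## I. Introduction

Real-valued spreading codes can be optimized with the tools of linear algebra, whereas binary codes lead to a combinatorial search. Krishnamurthy, Wang, and Yin [1] attacked this search by discrete stochastic approximation. They posed the joint optimization of several users' binary codes in multipath channels, with the sum of the SINRs or the sum rate of linear MMSE receivers as the objective. With $K$ users and spreading gain $P$ there are $2^{PK}$ candidates, and their experiments adapt at most two codes. This leaves open what joint binary adaptation can achieve, and how far it falls short of real-valued adaptation. We answer these questions for large systems in which all codes are optimized.

In [2], [3], optimal real codes are found for flat channels, and [4] treats colored noise. In [5], frequency division is shown to attain the sum capacity of multipath channels when a user may occupy any number of dimensions. A CDMA user occupies only one, and for that case [6], [7] study iterative optimization. Binary sets of minimum total squared correlation are built from Hadamard matrices in [8], without multipath. Channel-adapted binary codes have been obtained one user at a time, by quantizing an eigenvector [9], by low-rank approximation [10], and by sphere decoding [11]. To our knowledge, no earlier result bounds the power loss of jointly optimized binary codes uniformly over multipath channels and signal-to-noise ratios.

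The spectra of stationary $\pm1$ processes go back to [12]. They are used in [13] to bound the capacity of a filtered channel whose *input* is binary; see also [14], [15]. That problem differs from ours, in which a binary code multiplies an unconstrained symbol. Two ideas below come from other subjects. Lemma 3 is a form of a universality theorem in quantum computation [16]. Confining unwanted energy to a few dimensions of a long block is the idea behind interference alignment [17].

The paper is organized as follows. Section II gives the model. Section III constructs binary codes from real ones and shows that the alphabet matters only through the power spectrum (Theorem 1). Section IV derives the sharp factor $\pi^2/8$ (Theorem 2). For real single-antenna channels it also gives the optimal sum capacity and, for a single user class, the optimal common SINR (Theorem 3). The sum capacity converse rests on a strengthening of Hadamard's determinant inequality. Section V gives examples in which binary codes lose nothing, and Section VI concludes. Two proofs appear in the appendices.

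## II. System Description and Problem Formulation

### A. Notation

- $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_*$ the sum of the singular values. Thus $\|Z\|_*\le\sqrt{\operatorname{rank}Z}\,\|Z\|_F$.
- Frequencies lie in $\mathbb T=\mathbb R/\mathbb Z$, and $\hat s(f)=\sum_t s[t]e^{-2\pi\mathrm i ft}$.
- $W_n$ is a Hadamard matrix of order $n$, i.e., a $\pm1$ matrix with $W_n^TW_n=nI$.

A Hadamard matrix of order $p+1$ exists for every prime $p\equiv3\pmod 4$ [18]. By the prime number theorem for arithmetic progressions, every positive integer therefore divides some Hadamard order, and the ratio of consecutive Hadamard orders tends to one.

### B. Signal Model

User $k$ has a code $s_k\in\mathbb R^P$ and channel taps $h_k[0],\dots,h_k[L]\in\mathbb C^d$, where $d$ is the number of receive antennas. The taps include the amplitude and satisfy $\sum_l\|h_k[l]\|\le\kappa$. With a guard interval of $L$ chips, the received signal is

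$$r=\sum_{k=1}^K b_k\,(h_k*s_k)+w,$$

where the symbols $b_k$ are independent with zero mean and unit variance, and $w$ is white Gaussian noise of unit variance. A code is *binary* if its entries are $\pm P^{-1/2}$.

Let $X$ have columns $s_k$, and let $V$ have columns $h_k*s_k$. Define

$$\varepsilon_k=\big[(I+V^HV)^{-1}\big]_{kk},\qquad \mathrm{SINR}_k=\frac1{\varepsilon_k}-1,\qquad J=\log\det(I+V^HV). \tag{1}$$

The first two are the error and the SINR of the linear MMSE receiver. The third is the sum capacity with Gaussian symbols and joint decoding, omitting the factor $1/2$ for real signals. Note that $\mathrm{SINR}_k\le\|h_k*s_k\|^2\le\kappa^2\|s_k\|^2$. The multiuser objectives of [1] are $\sum_k\mathrm{SINR}_k$ and $\sum_k\log(1+\mathrm{SINR}_k)$.

### C. Large-System Designs

Suppose there are $C$ classes of users. Class $c$ has channel $h_c$, load $\beta_c>0$, and $K_c$ members, and $c(k)$ denotes the class of user $k$.

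A *design attaining* $(\bar\varepsilon_1,\dots,\bar\varepsilon_C,R)$ is a sequence of code sets with $P\to\infty$ along which

$$\frac{K_c}P\to\beta_c,\qquad\frac1{K_c}\sum_{k\in c}\varepsilon_k\to\bar\varepsilon_c,\qquad\frac JP\to R.$$

It is *uniform* if it contains a code set of every sufficiently large length and $\sum_k|\varepsilon_k-\bar\varepsilon_{c(k)}|=o(P)$. It has *spectra* $S_c$ if the measures

$$S_c^{(P)}(df)=\frac1{K_c}\sum_{k\in c}|\hat s_k(f)|^2\,df$$

converge weakly to finite measures $S_c$.

Let $\mathcal B$ be the set of spectral measures of stationary $\pm1$ processes. That is, $B\in\mathcal B$ if $\int e^{2\pi\mathrm ilf}dB=\mathbf E\{\xi_0\xi_l\}$ for such a process $\xi$ and all $l$. This set is convex and weakly compact, because the set of stationary laws on $\{\pm1\}^{\mathbb Z}$ is.

We treat two constraints together.

- In the *binary case*, the admissible codes are the binary ones, and $\mathcal S=\mathcal B$.
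- In the *real case*, the admissible codes are the real unit vectors, and $\mathcal S$ is the set of even probability measures on $\mathbb T$.

The problem is to find what designs with admissible codes can attain.

## III. Conversion of Real Codes into Binary Codes

### A. Rationale

Taking signs of real codes creates errors of constant relative energy, which act as interference. We instead take many orthogonal copies of a code set and mix the copies of each user by an orthogonal matrix. This leaves every SINR unchanged. We show that such mixing can bring each code arbitrarily close to a binary one, provided its second-order statistics allow it.

All approximations are controlled by one estimate.

*Lemma 1:* For matrices $V,V'$ of equal size, both $\sum_k|\varepsilon_k-\varepsilon_k'|$ and $|J-J'|$ are at most $\|V-V'\|_*$.

*Proof:* Put $E=(I+V^HV)^{-1}$ and $\Delta=V'-V$. Then $\|E\|\le1$ and $\|VE\|\le1/2$, and likewise for $V'$. The identity

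$$E-E'=E(\Delta^HV'+V^H\Delta)E'$$

gives $\|E-E'\|_*\le\|\Delta\|_*$, and hence the first bound. The derivative of $J$ in the direction $\Delta$ is $2\operatorname{Re}\operatorname{tr}(EV^H\Delta)$. Its modulus is at most $\|\Delta\|_*$ at every $V$, which gives the second. □

In particular, changing every code by at most $\eta$ in norm changes these quantities by at most $\kappa\eta K$.

### B. Replicas

Fix $m>L$, and suppose that each code consists of $N$ blocks $s_k(1),\dots,s_k(N)\in\mathbb R^m$. Its *block covariance* is

$$\Sigma_k=\sum_b s_k(b)s_k(b)^T.$$

In the *block model*, each block is circularly convolved with the channel, and (1) is computed from the resulting matrix. After padding with zero rows, this matrix differs from $V$ in at most $dL(N+1)$ rows. By Lemma 1, passing between the two models costs at most

$$2\kappa\sqrt{dL(N+1)}\,\|X\|_F. \tag{2}$$

An $n$-fold *replica* of $X$ is a code set

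$$X'=(O\otimes I_m)(I_n\otimes X)\,Q,$$

where $O$ and $Q$ are real orthogonal matrices and $Q$ mixes only copies of the same user. The $n$ columns derived from user $k$ are its *descendants*, and they inherit its channel.

In the block model, $V'=(O\otimes I_{dm})(I_n\otimes V)Q$. Hence

$$(I+V'^HV')^{-1}=Q^T\big(I_n\otimes(I+V^HV)^{-1}\big)Q.$$

The submatrix of the middle factor indexed by the copies of user $k$ is $\varepsilon_kI_n$. So every descendant of $k$ has error exactly $\varepsilon_k$, and $J'=nJ$. A replica of a replica is again a replica.

Let $Y\in\mathbb R^{m\times N}$. A code with $rN$ blocks has *pattern* $Y$ if, up to the order and signs of its blocks, it consists of $r$ copies of each column of $Y/\sqrt r$. It then also has pattern $Y\Pi$ for every signed permutation matrix $\Pi$. For even $N$, put

$$D=I_{N/2}\otimes\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$

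The next lemma is the main step. It lets each user form sums and differences of its own blocks, although different users pair different block positions.

*Lemma 2:* Suppose that user $k$ has pattern $Y_k\in\mathbb R^{m\times N}$, with $N$ even, and let $\mathcal K$ be any set of users. There is a replica in which the descendants of $k$ have pattern $Y_kD$ if $k\in\mathcal K$, and pattern $Y_k$ otherwise.

*Proof:* Let the codes have $M=rN$ blocks, and choose a Hadamard order $n$ divisible by $M!$. Index the columns of $W=W_n$ by pairs $\omega=(\sigma,e)$, where $\sigma$ is a permutation of the $M$ positions and $1\le e\le n/M!$. Define codes with $nM$ blocks by

$$z_{k,\omega}(u,b)=n^{-1/2}\,W_{u\omega}\,s_k(\sigma(b)),\qquad 1\le u\le n,\quad 1\le b\le M.$$

These form a replica with $Q=I$, and $z_{k,\omega}$ has pattern $Y_k$.

Fix $k\in\mathcal K$, and let $y_1,\dots,y_N$ be the columns of $Y_k$. Choose an involution $\iota_k$ of the $M$ positions, without fixed points, that pairs the copies of $\pm y_{2p-1}/\sqrt r$ with the copies of $\pm y_{2p}/\sqrt r$ for each $p$. Pair $\omega=(\sigma,e)$ with $\omega'=(\iota_k\sigma,e)$, and replace the two corresponding codes by $(z_{k,\omega}\pm z_{k,\omega'})/\sqrt2$. Doing this for every pair and every $k\in\mathcal K$ gives a replica.

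Block $(u,b)$ of one of the new codes equals

$$\frac{W_{u\omega}}{\sqrt{2n}}\Big[s_k(\sigma(b))\pm W_{u\omega}W_{u\omega'}\,s_k(\iota_k\sigma(b))\Big].$$

For each $p$, exactly $2r$ values of $b$ involve the pair $y_{2p-1},y_{2p}$. Columns $\omega$ and $\omega'$ of $W$ are orthogonal, so $W_{u\omega}W_{u\omega'}$ takes each sign for $n/2$ values of $u$. Therefore each of the vectors $(y_{2p-1}\pm y_{2p})/\sqrt{2nr}$ occurs $nr$ times, up to sign. This is pattern $Y_kD$. □

*Lemma 3:* For even $N\ge6$, the group $\Gamma$ generated by $D$ and the signed permutation matrices is dense in the orthogonal group $O(N)$.

*Proof:* Define a permutation $\sigma$ by $\sigma(1)=1$, $\sigma(N-1)=3$, and $\sigma(i)\equiv i+2\pmod N$ otherwise. Then $\sum_iD_{i,\sigma(i)}=1/\sqrt2$. Thus $\Gamma$ contains a matrix whose trace is not an algebraic integer, and that matrix has infinite order.

The closure of $\Gamma$ is therefore an infinite compact Lie group. Its Lie algebra contains a skew-symmetric matrix $Z$ with some $Z_{ij}\ne0$, and is invariant under conjugation by signed permutations. Averaging $\epsilon_i\epsilon_j\operatorname{diag}(\epsilon)Z\operatorname{diag}(\epsilon)$ over $\epsilon\in\{\pm1\}^N$ gives $Z_{ij}(e_ie_j^T-e_je_i^T)$. The permuted copies of this matrix span all skew-symmetric matrices. So the closure contains $SO(N)$, and it also contains a reflection. □

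Let $\mathcal T_m$ be the convex hull of the matrices $aa^T$, where $a$ ranges over the admissible codes of length $m$.

*Proposition 1:* Let $X$ have block covariances $\Sigma_k$, and let $\Sigma_k'\in\mathcal T_m$. For every $\eta>0$, there is a replica in which each descendant of user $k$ lies within distance

$$\|\Sigma_k^{1/2}-(\Sigma_k')^{1/2}\|_F+\eta$$

of an admissible code.

*Proof:* By replacing $X$ with $I_n\otimes X$, we may take the number $N$ of blocks to be even and as large as we wish. Let $Y_k\in\mathbb R^{m\times N}$ list the blocks of user $k$, so that $Y_kY_k^T=\Sigma_k$.

Write $\Sigma_k'$ as a finite convex combination of matrices $aa^T$, and round the weights to multiples of $1/N$. For large $N$ this gives $Z_k\in\mathbb R^{m\times N}$, whose columns are admissible codes divided by $\sqrt N$, with

$$\|(Z_kZ_k^T)^{1/2}-(\Sigma'_k)^{1/2}\|_F<\eta/2.$$

Since $N\ge m$, we can write $Y_k=\Sigma_k^{1/2}U$ and $Z_k=(Z_kZ_k^T)^{1/2}U'$, where $U$ and $U'$ have orthonormal rows. Some $G\in O(N)$ satisfies $UG=U'$. By Lemma 3, there is then $G_k\in\Gamma$ with

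$$\|Y_kG_k-Z_k\|_F\le\|\Sigma_k^{1/2}-(\Sigma_k')^{1/2}\|_F+\eta.$$

Each $G_k$ is a finite product of signed permutations and copies of $D$. Repeated use of Lemma 2 therefore gives a replica in which all descendants of $k$ have pattern $Y_kG_k$, for every $k$. In such a code, replace each column of $Y_kG_k$ by the corresponding column of $Z_k$, keeping its sign and scale. The result is admissible and lies at distance $\|Y_kG_k-Z_k\|_F$. □

### C. The Conversion Algorithm and Its Analysis

*Theorem 1:* Consider either the binary or the real case. A point $(\bar\varepsilon_1,\dots,\bar\varepsilon_C,R)$ is attained by an admissible design if and only if it is attained by a design of real codes, with arbitrary individual energies, whose spectra satisfy

$$S_c\le B_c\quad\text{for some }B_c\in\mathcal S,\qquad c=1,\dots,C. \tag{3}$$

The admissible design can then be chosen uniform.

For an even finite measure $S$, let $T(S)$ be the $m\times m$ matrix with entries $m^{-1}\int e^{2\pi\mathrm i(i-j)f}dS$. It is real and positive semidefinite, and its trace is $S(\mathbb T)$.

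If $B\in\mathcal S$, then $T(B)\in\mathcal T_m$. In the binary case this holds because $T(B)=\mathbf E\{aa^T\}$ with $a=(\xi_1,\dots,\xi_m)^T/\sqrt m$. In the real case it follows from the eigendecomposition.

**Algorithm 1 (Conversion to admissible codes)**

*Step 0—**Initialization:*** Choose $m>L$, and take a code set of length $P_1$ from a design satisfying (3).

*Step 1—**Averaging over offsets:*** Make $m$ copies of the code set. Delay copy $\tau$ by $\tau$ chips, $0\le\tau<m$, and place each copy in its own time slot of $\lceil P_1/m\rceil+2$ blocks.

*Step 2—**Adding the surplus energy:*** Append the $m$ columns of $T(B_c-S_c)^{1/2}$, as $m$ further blocks, to every code of class $c$.

*Step 3—**Equalization:*** Choose a Hadamard order $n$ divisible by all current class sizes $K_c$, and form $I_n\otimes X$ from the current set $X$. Label the users of class $c$ by $(\omega,k)$, with $1\le\omega\le n$ and $k\in\mathbb Z_{K_c}$. For each $k_0\in\mathbb Z_{K_c}$, mix the $n$ codes labeled $(\omega,k_0+\omega)$ by $W_n/\sqrt n$.

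*Step 4—**Rounding:*** Apply Proposition 1 with $\Sigma'_k=T(B_{c(k)})$ and $\eta=1/P_1$. Replace each code by the nearby admissible code. Call the result $X_2$ and its length $P_2$.

*Step 5—**Extension to length $P$:*** Let $n$ be the largest Hadamard order with $nP_2\le P$. Form $W_n\otimes X_2/\sqrt n$, multiply it by $\sqrt{nP_2/P}$, and fill the remaining chips with $P^{-1/2}$.

*Proof of Theorem 1:* For necessity, pass to a subsequence along which the spectra converge. In the real case the limits clearly lie in $\mathcal S$. In the binary case, choose a random user of class $c$, repeat $\sqrt P s_k$ periodically, and apply a uniform random shift. This gives a stationary $\pm1$ process. Its correlation at lag $l$ is within $|l|/P$ of the corresponding Fourier coefficient of $S_c^{(P)}$. Compactness gives $S_c\in\mathcal B$.

For sufficiency, follow Algorithm 1 with $m$ fixed and $P_1$ large.

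After Step 1, the received signals of different copies do not overlap. The errors are thus unchanged and $J$ is multiplied by $m$, while the length becomes $mP_1+O(m^2)$. Every offset is used once, so the average block covariance of class $c$ is exactly $T(S_c^{(P_1)})$.

Step 2 changes this average to

$$\bar\Sigma_c=T(S_c^{(P_1)})+T(B_c-S_c),$$

which tends to $T(B_c)$ as $P_1\to\infty$. Within a class, all columns of $V$ change by the same vector, whose norm is at most $\kappa$. The change in $V$ has rank at most $C$, and hence nuclear norm at most $\kappa\sqrt{CK}$. By Lemma 1, this costs $o(1)$ per chip.

Now pass to the block model. By (2), this costs $O(m^{-1/2})$ per chip, with a constant depending only on $\kappa$, $d$, $L$, and the loads.

The codes mixed together in Step 3 belong to different copies. They have disjoint block supports, and their submatrix of $(I+V^HV)^{-1}$ is diagonal. They also share a channel and represent every member of the class equally often. After mixing, each user of class $c$ therefore has block covariance $\bar\Sigma_c$ and error equal to the class average. The loads and $J$ per chip are unchanged.

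The replica in Step 4 preserves the errors, the loads, and $J$ per chip. Rounding moves each code by $o(1)$ as $P_1\to\infty$, since $\bar\Sigma_c\to T(B_c)$.

In Step 5, $W_n\otimes X_2/\sqrt n$ is an admissible replica of $X_2$. Returning to the true model costs another $O(m^{-1/2})$ per chip. Since $nP_2/P\to1$, the final scaling and filling move each code by $o(1)$ as $P\to\infty$, and the codes remain admissible.

The output thus satisfies

$$\limsup_{P_1\to\infty}\ \limsup_{P\to\infty}\Big[\sum_c\Big|\frac{K_c}P-\beta_c\Big|+\frac1P\sum_k|\varepsilon_k-\bar\varepsilon_{c(k)}|+\Big|\frac JP-R\Big|\Big]=O(m^{-1/2}).$$

A diagonal choice of $m$ and $P_1$ gives a uniform admissible design. □

## IV. Performance Limits of Binary Spreading Codes

### A. Worst-Case Power Loss

*Lemma 4:*

i) Every even measure $S$ with $S(\mathbb T)\le8/\pi^2$ satisfies $S\le B$ for some $B\in\mathcal B$.

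ii) If $f_0$ is irrational, then $B(\{f_0,-f_0\})\le8/\pi^2$ for every $B\in\mathcal B$.

*Proof:* For i), enlarge $S$ so that its mass is $8/\pi^2$. Let $F$ have law $(\pi^2/8)S$, and let $\Theta$ be independent and uniform on $\mathbb T$. By the Fourier series of a square wave, the stationary process $\xi_t=\operatorname{sign}\cos2\pi(Ft+\Theta)$ has spectral measure

$$\sum_{n\in\mathbb Z,\ n\text{ odd}}\frac4{\pi^2n^2}\operatorname{Law}(nF).$$

The terms $n=\pm1$ add up to $S$.

For ii), use

$$B(\{f_0\})=\lim_{n\to\infty}\mathbf E\Big|\frac1n\sum_{t=1}^n\xi_te^{-2\pi\mathrm if_0t}\Big|^2.$$

The modulus is at most $\max_\theta n^{-1}\sum_{t=1}^n|\cos2\pi(f_0t+\theta)|$. This tends to $2/\pi$ by Weyl's equidistribution theorem, which holds uniformly in $\theta$. The same bound applies at $-f_0$. □

The following theorem needs no class structure or statistical model. Every user may have a different channel.

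*Theorem 2:*

i) Fix $L,d,\kappa,\beta$, and $\delta>0$. There is $P_0$ such that the following holds for all $P\ge P_0$, all $K\le\beta P$, and all channels as in Section II-B. For any real codes with $\|s_k\|^2\le8/\pi^2$, there are binary codes for the same users whose performance, marked by primes, satisfies

$$\sum_{k=1}^K|\mathrm{SINR}_k'-\mathrm{SINR}_k|+|J'-J|\le\delta P. \tag{4}$$

ii) For every $\rho>8/\pi^2$, there are a real single-antenna channel and $\beta,\delta>0$ with the following property. For large $P$ and $K=\lfloor\beta P\rfloor$ users on this channel, some real codes of energy $\rho$ exceed every binary code set by $\delta P$ in each of $\sum_k\mathrm{SINR}_k$, $\sum_k\log(1+\mathrm{SINR}_k)$, and $J$.

*Proof:* i) Suppose that there is a sequence of counterexamples with $P\to\infty$. Fix $\eta>0$. Partition the bounded set of possible pairs $(h_k,\varepsilon_k)$ into finitely many cells, each of diameter at most $\eta$ in both coordinates. Channels are measured in the norm $\sum_l\|h[l]\|$. Use the cells as classes, and pass to a subsequence along which their loads converge.

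Delete the classes of zero load. Adding or deleting $o(P)$ users of energy at most one costs $o(P)$ in Lemma 1, since an absent user is a zero column. Next replace each channel by a representative of its class, at a cost of at most $\eta K$. A further subsequence is a design whose spectra have mass at most $8/\pi^2$.

By Lemma 4 and Theorem 1, a uniform binary design attains the same point. Adjust its class sizes by $o(P)$, assign its codes to the original users, and restore the true channels. There were two changes of channels, and the original errors vary by at most $\eta$ within a class. Hence

$$\sum_k|\varepsilon_k'-\varepsilon_k|\le3\eta K+o(P),\qquad|J'-J|\le2\eta K+o(P).$$

All errors are at least $(1+\kappa^2)^{-1}$, so $|\mathrm{SINR}'_k-\mathrm{SINR}_k|\le(1+\kappa^2)^2|\varepsilon_k'-\varepsilon_k|$. For small $\eta$ this gives (4), a contradiction.

ii) Fix an irrational $f_0\in(0,1/2)$. The function

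$$g_n(f)=\Big[1-\tfrac14(\cos2\pi f-\cos2\pi f_0)^2\Big]^{2n}$$

equals $|\hat h(f)|^2$ for a real channel with $L=4n$. As $n\to\infty$, it decreases to the indicator of $\{f_0,-f_0\}$.

Let $\theta_n=\max_{B\in\mathcal B}\int g_n\,dB$, and let $B^*$ be a weak limit point of the maximizers. For each $j$ we have $\lim_n\theta_n\le\int g_j\,dB^*$. Letting $j\to\infty$ and using Lemma 4 gives $\lim_n\theta_n\le8/\pi^2$. Fix $n$ and $\gamma$ with $\theta_n<\gamma<\rho$, and use the corresponding channel.

For binary codes, the periodic extension used in the proof of Theorem 1 shows that

$$\frac1K\sum_k\|h*s_k\|^2\le\theta_n+O(1/P).$$

The average SINR is thus at most $\theta_n+o(1)$. By the inequalities of Hadamard and Jensen, the other two objectives are at most $K\log(1+\theta_n)+o(P)$.

On the other hand, $\rho g_n\ge\gamma$ on some arc in $(0,1/2)$. Let its length be $2\beta$. Give the users cosines of energy $\rho$ at distinct frequencies $j/P$ in this arc. In the block model with a single block, they remain orthogonal and have SINR at least $\gamma$. By (2), the true model changes each objective by $O(\sqrt P)$. □

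Thus binary codes asymptotically match optimal real codes with $10\log_{10}(\pi^2/8)\approx0.91$ dB of extra power, for both multiuser objectives of [1] and for joint decoding.

### B. Sum Capacity

In this subsection the taps are real and $d=1$. Put $g_c=|\hat h_c|^2$.

An *allocation* consists of even nonnegative measurable functions $a_c,x_c$ on $\mathbb T$ such that

$$\sum_cx_c(f)\le1,\qquad\int x_c\,df\le\beta_c,\qquad a_c(f)\,df\le\beta_cB_c\ \text{ for some }B_c\in\mathcal S. \tag{5}$$

Here $a_c$ is the useful power density of class $c$, and $x_c(f)$ is its share of the dimensions at frequency $f$. The second constraint says that each user occupies one dimension. Below, a term is zero when its $x$ is zero.

*Theorem 3:* Assume real single-antenna channels. In both the binary and the real case, the supremum of $R$ over admissible designs is

$$\sup_{\text{allocations}}\ \sum_c\int x_c\log\Big(1+\frac{g_ca_c}{x_c}\Big)df. \tag{6}$$

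For each allocation, a uniform admissible design attains the sum in (6) together with the errors given by

$$\beta_c(1-\bar\varepsilon_c)=\int\frac{g_ca_cx_c}{g_ca_c+x_c}\,df. \tag{7}$$

If $C=1$, the supremum of the right side of (7) over allocations equals the supremum of the left side over all admissible designs. It therefore determines the optimal common SINR.

The proof is in Appendix B. Hadamard's inequality, applied to the rows or to the columns of $V$, accounts for only one of the two dimension constraints in (5). The converse needs the following inequality, which accounts for both. It is proved in Appendix A.

*Proposition 2:* For every complex matrix $V$, there is a nonnegative matrix $(x_{jk})$ of the same size, with all row and column sums at most one, such that

$$\log\det(I+V^HV)\le\sum_{j,k}x_{jk}\log\Big(1+\frac{|V_{jk}|^2}{x_{jk}}\Big). \tag{8}$$

## V. Examples

*Example 1: Flat Fading:* If $L=0$, the block model is exact and Algorithm 1 can be run with $m=1$. Then $T(S)$ is just the mass of $S$, so Step 2 needs only $S_c(\mathbb T)\le1$. Hence Theorem 2 i) holds with $1$ in place of $8/\pi^2$. Binary codes have no asymptotic loss, whatever the bounded powers and antenna responses.

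Steps 3 and 4 can also be applied, with $m=1$ and one class, to a square diagonal matrix whose diagonal has mean square one. They produce square binary code matrices whose empirical singular value distributions are arbitrarily close to that of the diagonal matrix.

*Example 2: Water-Filling with Binary Codes:* Consider one class with $\beta\ge1$, on a real single-antenna channel with $g>0$ everywhere. Let $q_l$ be the Fourier coefficients of $1/g$, and suppose that

$$\sum_{l\ne0}|q_l|\le\beta. \tag{9}$$

The water-filling density is $a=\nu-1/g$ with $\nu=\beta+q_0$. The Fourier coefficients of $a/\beta$ are $r_0=1$ and $r_l=-q_l/\beta$ for $l\ne0$.

For $l\ge1$, concatenate independent segments of length $2l$. In each segment, the first half consists of independent fair signs, and the second half repeats them multiplied by the sign of $r_l$. After a uniform random shift, this process has correlation $\frac12\operatorname{sign}r_l$ at lag $l$ and zero at all other positive lags. Select it with probability $2|r_l|$, and select independent fair signs with the remaining probability, which is nonnegative by (9). The mixture has spectral density $a/\beta$.

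Theorem 3 with $x=1$ now shows that binary codes attain $\int\log(\nu g)\,df$. This is the capacity of the channel under a total power constraint alone. For the two-path channel with taps $(A,A/2)$, we have $q_l=\frac4{3A^2}(-\frac12)^{|l|}$. Binary codes therefore attain the full capacity $\log(\beta A^2+4/3)$ whenever $\beta\ge1$ and $\beta A^2\ge8/3$.

## VI. Concluding Remarks

In a large multipath CDMA system with jointly optimized codes, the binary alphabet limits performance only through the spectra that it permits. Relative to real codes, the resulting power loss is at most $\pi^2/8$. This value is approached on narrowband channels, and the loss vanishes in the examples of Section V.

Several questions remain. Each use of Lemma 2 increases the length factorially, so the construction gives no practical bound on $P_0$, and it is not an adaptive algorithm in the sense of [1]. We have not treated systems in which a positive fraction of the users keep fixed codes. Finally, for $C\ge2$, Theorem 1 reduces the binary SINR region to a real-valued problem and (7) gives an inner bound. We do not know whether that bound is the whole region.

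## Appendix A
## Proof of Proposition 2

Pad with zeros so that all matrices are $n\times n$. Let $t(z)=z-1-\log z$, a convex decreasing bijection from $(0,1)$ to $(0,\infty)$. For $x,y\ge0$,

$$\inf_{0<z<1}\,[zy+x\,t(z)]=x\log(1+y/x). \tag{10}$$

We claim that for every array $z\in(0,1)^{n\times n}$ and every $V$,

$$\log\det(I+V^HV)-\sum_{j,k}z_{jk}|V_{jk}|^2\le\tau:=\max_x\sum_{j,k}x_{jk}t(z_{jk}), \tag{11}$$

where $x$ ranges over the doubly stochastic matrices.

The claim implies (8). Indeed, $\sum[z_{jk}|V_{jk}|^2+x_{jk}t(z_{jk})]$ is continuous, convex in $z$, and linear in $x$, which lies in a compact convex set. The minimax theorem [19] allows the infimum over $z$ and the maximum over $x$ to be exchanged. Then (10) applies entry by entry.

To prove (11), define $z_{jk}(\theta)$ for $\theta\ge0$ by $t(z_{jk}(\theta))=t(z_{jk})+\theta$. Each entry satisfies $dz/d\theta=-z/(1-z)$. Put

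$$\Psi(\theta)=\max_{V\in\mathbb C^{n\times n}}\Big[\log\det(I+V^HV)-\sum_{j,k}z_{jk}(\theta)|V_{jk}|^2\Big].$$

We show that $\Psi(0)\le\Psi(\theta)-n\theta$, and then let $\theta\to\infty$.

*Growth of $\Psi$:* Fix $\theta$, write $z$ for $z(\theta)$, and let $V=\sum_{i=1}^n\sigma_iu_iv_i^H$ be a singular value decomposition of a maximizer. For real $\zeta_i$, put $Z=\sum_i\zeta_iu_iv_i^H$.

For real $\epsilon$, the squared singular values of $V+\mathrm i\epsilon Z$ are $\sigma_i^2+\epsilon^2\zeta_i^2$. The second-order condition at $\epsilon=0$ gives

$$\sum_{j,k}z_{jk}|Z_{jk}|^2\ge\sum_i\frac{\zeta_i^2}{1+\sigma_i^2}.$$

Subtracting from $\|Z\|_F^2=\sum_i\zeta_i^2$ yields

$$\sum_{j,k}(1-z_{jk})|Z_{jk}|^2\le\sum_i\frac{\zeta_i^2\sigma_i^2}{1+\sigma_i^2}. \tag{12}$$

The left side is positive for $Z\ne0$, so every $\sigma_i$ is positive.

Take $\zeta_i=(1+\sigma_i^2)/\sigma_i$. Then both $\operatorname{tr}(V^HZ)$ and the right side of (12) equal $n+\|V\|_F^2$. The Cauchy–Schwarz inequality gives

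$$(n+\|V\|_F^2)^2\le(n+\|V\|_F^2)\sum_{j,k}\frac{|V_{jk}|^2}{1-z_{jk}},$$

and hence

$$\sum_{j,k}\frac{z_{jk}}{1-z_{jk}}|V_{jk}|^2\ge n. \tag{13}$$

Keeping $V$ fixed while $\theta$ increases, we see from (13) that the lower right derivative of $\Psi$ is at least $n$ everywhere. Since $\Psi$ is nondecreasing, $\Psi(\theta)\ge\Psi(0)+n\theta$.

*The limit $\theta\to\infty$:* By linear programming duality, there are real numbers $\alpha_j,\gamma_k$ with $\alpha_j+\gamma_k\ge t(z_{jk}(0))$ and $\sum_j\alpha_j+\sum_k\gamma_k=\tau$. From $\log z=z-1-t(z)$ we obtain

$$z_{jk}(\theta)\ge e^{-1-\alpha_j-\gamma_k-\theta}.$$

Substituting $V=e^{\theta/2}Y$ gives

$$\Psi(\theta)-n\theta\le\max_Y\Big[\log\det(e^{-\theta}I+Y^HY)-\|Y'\|_F^2\Big],\qquad Y'_{jk}=e^{-(1+\alpha_j+\gamma_k)/2}Y_{jk}.$$

The bracket decreases in $\theta$ and has compact superlevel sets in $Y$. Its maximum therefore converges to the maximum of its pointwise limit. That limit is

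$$\log|\det Y|^2-\|Y'\|_F^2=\tau+n+\log|\det Y'|^2-\|Y'\|_F^2.$$

Applying $\log\lambda-\lambda\le-1$ to the squared singular values of $Y'$ bounds this by $\tau$. Thus $\Psi(0)\le\tau$, which is (11). □

## Appendix B
## Proof of Theorem 3

Let $\phi(\lambda)$ be either $\log(1+\lambda)$ or $\lambda/(1+\lambda)$, and put $\Phi(x,y)=x\phi(y/x)$. On $[0,\infty)^2$, the function $\Phi$ is continuous, concave, and homogeneous of degree one. It is therefore superadditive. Since $\phi$ is increasing, subadditive, and at most $\sqrt\lambda$,

$$|\Phi(x,y)-\Phi(x,y')|\le\sqrt{x\,|y-y'|}. \tag{14}$$

Let $0\le x(f)\le1$, and let $\mu$ be a finite measure whose absolutely continuous part has density $y$. Along nested partitions of $\mathbb T$ into arcs $A$ with mesh tending to zero,

$$\sum_A\Phi\Big(\int_Ax\,df,\ \mu(A)\Big)\to\int\Phi(x,y)\,df. \tag{15}$$

To see this, write the left side as the integral of $\Phi$ evaluated at the arc averages of $x$ and $\mu$. These averages converge almost everywhere to $x$ and $y$. By (14), the integrands are bounded in $L^2$, and so are uniformly integrable.

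*Converse:* Take an admissible design, and pass to a subsequence with spectra $S_c\in\mathcal S$. Pad the codes with zeros to length $P'=P+\lceil\sqrt P\rceil$. For large $P$, linear and circular convolution then agree. After a unitary discrete Fourier transform, we may take

$$V_{jk}=\hat h_k(j/P')\,\hat s_k(j/P')/\sqrt{P'}.$$

Put $y_{jc}=\sum_{k\in c}|V_{jk}|^2$. The periodic and aperiodic autocorrelations of the padded codes agree at lags up to $\sqrt P$. Hence, weakly,

$$\frac1{P'}\sum_jy_{jc}\,\delta_{j/P'}\to\beta_cg_cS_c.$$

Take $x_{jk}$ from Proposition 2, and put $x_{jc}=\sum_{k\in c}x_{jk}$. With $\phi(\lambda)=\log(1+\lambda)$, superadditivity gives

$$J\le\sum_{j,c}\Phi(x_{jc},y_{jc}). \tag{16}$$

We have $\sum_cx_{jc}\le1$ and $\sum_jx_{jc}\le K_c$. Along a further subsequence, the measures $(P')^{-1}\sum_jx_{jc}\delta_{j/P'}$ therefore converge to measures $x_c(f)\,df$ satisfying the first two constraints in (5).

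Group the terms of (16) by arcs whose endpoints are not atoms of any $S_c$. Superadditivity and passage to the limit give

$$R\le\sum_c\sum_A\Phi\Big(\int_Ax_c\,df,\ \beta_c\int_Ag_c\,dS_c\Big).$$

By (15), $R\le\sum_c\int\Phi(x_c,g_ca_c)\,df$, where $a_c$ is the density of the absolutely continuous part of $\beta_cS_c$. Both $g_c$ and $a_c$ are even. By concavity, replacing $x_c$ with its even part cannot reduce the bound, and the result is an allocation. So $R$ is at most (6).

Now let $C=1$ and $\phi(\lambda)=\lambda/(1+\lambda)$. Let $x_{j1}$ be the $j$th diagonal entry of the orthogonal projection onto the range of $V$. Then $x_{j1}\le1$ and $\sum_jx_{j1}\le K$. Jensen's inequality over the nonzero eigenvalues of $VV^H$ gives

$$\sum_k(1-\varepsilon_k)=\sum_j[\phi(VV^H)]_{jj}\le\sum_j\Phi(x_{j1},y_{j1}).$$

The argument following (16) then bounds $\beta_1(1-\bar\varepsilon_1)$ by the right side of (7) for some allocation.

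*Achievability:* Fix an allocation. We may set $a_c=0$ wherever $x_c=0$. Divide $(0,1/2)$ into $2^q$ equal arcs.

An arc $A$ contains the frequencies $j/P$ of $2P|A|+O(1)$ mutually orthogonal cosines and sines. Assign $2P\int_Ax_c+O(1)$ of them to class $c$, one per user, and assign none if this integral vanishes. Give each of these codes the energy $\int_Aa_c\big/\int_Ax_c$. Complete the class to size $\beta_cP+O(1)$ with zero codes. The first two constraints in (5) make this assignment possible.

Circular convolution with real taps acts on each cosine–sine plane as a scaled rotation. In the block model with one block, the received codes are therefore orthogonal. The contributions of class $c$ to $J$ and to $\sum_k(1-\varepsilon_k)$ are thus sums of $\phi(\text{received energy})$, for the two choices of $\phi$. By (2), the true model changes these quantities by $O(\sqrt P)$.

Let $P\to\infty$ and then $q\to\infty$. By (14), (15), and the uniform continuity of $g_c$, the contributions divided by $P$ converge to $\int\Phi(x_c,g_ca_c)\,df$.

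A unit-energy sinusoid used here, at frequency $f$, has autocorrelation $\cos(2\pi lf)+O(|l|/P)$ at lag $l$. In the same limit, the spectrum of class $c$ therefore converges to $a_c(f)\,df/\beta_c\le B_c$.

A diagonal choice gives a real design that satisfies (3) and attains both (7) and the sum in (6). Theorem 1 converts it into a uniform admissible design. □
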